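\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf Time complexity of feedback stabilization for many-body quantum systems under non-demolition measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the time needed for measurement-based feedback stabilization grows with the number $n$ of subsystems. The target is the common kernel of commuting projections. Each projection is monitored continuously, and the free Hamiltonian is a linear combination of them. Suppose that the model is local with uniformly bounded parameters, that it has a fixed number of bounded control fields, and that the target states are locally indistinguishable. Suppose also that every unit combination of the fields couples the target to its complement with squared norm of order $n$. We prove that every causal feedback, whatever filter it uses, then needs a time exponential in $n$. For a translation-invariant system on a torus with one field, the last assumption can be dropped. In the other direction, for every stabilizer subspace with $m$ independent generators, we construct free and control Hamiltonians for which one scalar feedback, computed from $m$ integrators, gives exponential convergence in mean with time constant $O(m^2\log m)$. Only bounds on the measurement strengths and efficiencies need to be known. For GHZ states and square-lattice cluster states these Hamiltonians are local.
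\end{abstract}

\section{Introduction}
The state of a continuously monitored quantum system, conditioned on the measurement record, obeys a stochastic master equation~\cite{BG}. Under quantum non-demolition (QND) measurements, it settles at random in a common eigenspace of the measurement operators~\cite{BP}. Hamiltonian feedback can select this eigenspace. See~\cite{MvH} for global stabilization, \cite{CSR} for exponential stabilization, and~\cite{LAM} for GHZ states. The same architecture underlies continuous quantum error correction~\cite{ADL}.

Applications involve many qubits, and the obstacle that has received most attention is the size of the filter. Liang and Amini~\cite{LA} consider several measurement channels and one control field. They give conditions under which a target eigenspace is almost surely exponentially stabilized by a filter that tracks only populations and uses inexact parameters. Other reduced filters are studied in~\cite{AMR,LD,FT}, and the review~\cite{LZGD} lists scalable estimation among the open problems. The rates in~\cite{LA,LD} are bounds on a sample Lyapunov exponent. Such a bound need not deteriorate with the number of qubits, but it does not say when the exponential regime begins. It therefore leaves open whether a large system can be stabilized in a reasonable time, even with an exact filter.

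This paper addresses that question for monitored commuting projections, called checks, with a free Hamiltonian linear in the checks. The answer depends on the control Hamiltonian.
\begin{itemize}
\item Consider a local model with uniformly bounded parameters, a locally indistinguishable target, and a fixed number of bounded fields. If every combination of the fields excites the target throughout the system, then every causal feedback needs a time $e^{cn}$ (Theorem~\ref{Thm:Lower}). This holds with perfect detectors, an exact model, a known initial state and unlimited computation. Even a single violated check cannot be removed sooner with probability close to one. The theorem covers GHZ, cluster and toric code states under uniform fields.
\item For any stabilizer subspace with $m$ independent generators, suitably designed Hamiltonians allow one scalar feedback to stabilize it in time $O(m^2\log m)$, provided that the strengths and efficiencies lie between known positive bounds (Theorem~\ref{Thm:Upper}). The filter has $m$ real variables and a clock, whereas a population filter has $2^m$ components.
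\end{itemize}

Limits of quantum feedback concerning reachability and stationary fidelity are obtained in~\cite{QPG,OMG}. The closest result on many-body preparation times that we know is~\cite{DLIWB}. It treats Dicke states under projective measurements followed by local corrections, and obtains polynomial laws from the transport of defects to an absorber. We know of no earlier exponential lower bound valid for all feedback laws in the present setting.

Several ingredients have precedents. The information carried by a control limits the entropy that it can remove~\cite{TL,CF}, and a common feedback signal loses efficiency in large classical ensembles~\cite{CDP}. These facts alone do not exclude cooling in polynomial time: simulations in~\cite{EF} cool classical spins with a global field by monitoring their transverse fluctuations. Our proof must therefore use the QND structure. It also uses a variant of Bargmann's space~\cite{Bar} and local commutator expansions as in~\cite{ADHH}. The fast protocol combines frequency addressing of a chain with a distinguished end~\cite{Llo}, the principle of an information ratchet~\cite{TSUMS}, and transport of defects to an absorber.

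\smallskip
Section~\ref{Sec:Model} presents the model and the hypotheses. Section~\ref{Sec:Lower} proves the lower bound, and Section~\ref{Sec:Upper} constructs the fast feedback. Section~\ref{Sec:Examples} gives examples and Section~\ref{Sec:Conclusion} concludes. Two technical lemmas are proved in the appendix.

\smallskip
\textbf{Notations.} We write $[m]=\{1,\dots,m\}$, $\I$ for the identity, $\ad_AB=[A,B]$ and $\re A=(A+A^*)/2$. Operators carry the operator norm. When a unit vector $\phi$ is fixed, $\av{A}=\langle\phi,A\phi\rangle$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameter $D$ below and may change from line to line.

\section{Stochastic dynamical model}\label{Sec:Model}
Let $\mathcal H$ be a tensor product of $n$ finite-dimensional spaces, called sites. We consider
\begin{align}
d\rho={}&-i[H_0+H(u),\rho]\,dt+\sum_{k=1}^m\gamma_k\big(N_k\rho N_k-\tfrac12N_k\rho-\tfrac12\rho N_k\big)dt\nonumber\\
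&+\sum_{k=1}^m\sqrt{\eta_k\gamma_k}\,\big(N_k\rho+\rho N_k-2\Tr(N_k\rho)\rho\big)dW_k,\label{Eq:SME}
\end{align}
where
\begin{itemize}
\item the \emph{checks} $N_1,\dots,N_m$ are commuting orthogonal projections, with joint spectral projections $P_z$ indexed by the \emph{syndromes} $z\in\{0,1\}^m$;
\item the target is the range of $P:=P_0\neq0$, and $\N:=\sum_kN_k$ counts the violated checks;
\item $H_0=\sum_k\omega_kN_k$ is the free Hamiltonian and $H(u)=\sum_{a=1}^ru_aH_a$ is the control Hamiltonian;
\item $\gamma_k>0$ and $\eta_k\in(0,1]$ are the strength and efficiency of the $k$-th probe, whose record is $dY_k=2\sqrt{\eta_k\gamma_k}\Tr(N_k\rho)dt+dW_k$, the $W_k$ being independent Wiener processes;
\item a \emph{feedback} is any progressively measurable functional $u$ of $Y$ and of an independent random seed. It may depend on $\rho(0)$ and on all parameters. Stopping times refer to the same filtration.
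\end{itemize}
In particular, a control computed from any exact or approximate filter is a feedback.

\subsection{Preliminary notions: locality and global fields}
Fix $D\geq3$. The lower bound uses the following assumptions.
\begin{itemize}
\item[\textbf{H0}:] $r\leq D$, $|u(t)|\leq D$, $D^{-1}\leq\gamma_k\leq D$ and $|\omega_k|\leq D$.
\item[\textbf{H1}:] Each $H_a$, $a\in[r]$, is a sum of Hermitian \emph{terms} of norm at most $D$. Each term and each check is supported on a nonempty set of at most $D$ sites. Each site lies in at most $D$ of these supports.
\end{itemize}
Regard terms and checks as vertices of a graph, adjacent when their supports meet. Let $Q_k$ be the product of the $\I-N_l$ over the checks within distance $D$ of $N_k$.
\begin{itemize}
\item[\textbf{H2}:] $Q_kOQ_k\in\mathbb CQ_k$ for every $k$ and every $O$ in the algebra generated by the terms and checks within distance $3$ of $N_k$.
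\item[\textbf{H3}:] There is a unit vector $\Omega=P\Omega$ such that $\|(\I-P)H(u)\Omega\|^2\geq n|u|^2/D$ for all $u\in\mathbb R^r$.
\end{itemize}
Assumption \textbf{H2} is the local indistinguishability condition familiar from~\cite{BHM}, required only for the operators present in the model. Assumption \textbf{H3} says that the fields are global. For a pure target, it asks that every unit combination of them have variance of order $n$.

\subsection{Linear representation and open-loop dynamics}
Under a reference measure $\mathbb Q$, let $Y,Y'$ be independent $m$-dimensional Brownian motions, and put $\tilde Y_k=\sqrt{\eta_k}Y_k+\sqrt{1-\eta_k}Y_k'$. For a unit vector $\psi(0)$, consider
\begin{equation}
d\psi=\Big(-iH_0-iH(u)-\frac12\sum_k\gamma_kN_k\Big)\psi\,dt+\sum_k\sqrt{\gamma_k}N_k\psi\,d\tilde Y_k.\label{Eq:Linear}
\end{equation}
The conditional expectation of $\psi\psi^*$ given $Y$ and the seed solves the linear filtering equation. Its trace is the density of the physical law, and its normalization solves~\eqref{Eq:SME}; see~\cite{BG}. Hence, if $\rho(0)=\psi(0)\psi(0)^*$,
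\begin{equation}
\E\Tr(O\rho(t))=\E_{\mathbb Q}\langle\psi(t),O\psi(t)\rangle\quad\text{for every operator }O.\label{Eq:Rep}
\end{equation}
For a fixed feedback functional, the left-hand side is linear in $\rho(0)$.

When $u=0$, equation~\eqref{Eq:Linear} is scalar on the range of each $P_z$. This gives the following standard facts~\cite{BP}. The law of $Y$ is the mixture, with weights $\Tr(P_z\rho(0))$, of the laws of Brownian motions with drifts $(2\sqrt{\eta_k\gamma_k}z_k)_k$. The populations $\Tr(P_z\rho(t))$ are the posterior probabilities of $z$, and are martingales.

\section{Exponential lower bound for global fields}\label{Sec:Lower}
\begin{theorem}\label{Thm:Lower}
There is $\theta=\theta(D)\in(0,1)$ such that, for every $\delta>0$, there are $c_*>0$ and $n_0$, depending only on $D$ and $\delta$, with the following property. Assume \emph{\textbf{H0}--\textbf{H3}} and $n\geq n_0$. Then, for every feedback, every initial state and every stopping time $\tau\leq e^{c_*n}$,
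\begin{equation}
\E\Tr\big(e^{-4\theta\N}\rho(\tau)\big)\leq e^{\delta n}\Tr\big(e^{-\theta\N}\rho(0)\big)+e^{-c_*n}.\label{Eq:Main1}
\end{equation}
If $\rho(0)$ commutes with the checks, then also
\begin{equation}
\E\Tr\big(e^{-4\theta\N}\rho(\tau)\big)\leq\Tr\big(e^{-2\theta\N}\rho(0)\big)+e^{-c_*n}.\label{Eq:Main2}
\end{equation}
\end{theorem}
Since $P\leq e^{-4\theta\N}$, both inequalities bound the mean fidelity with the target. In particular, starting from any nonzero syndrome, it stays below $e^{-2\theta}+e^{-c_*n}$ for an exponentially long time.

Near the target, a global field should create more violations than it removes. The difficulty is that a controller can act very weakly for a very long time, at moments when the conditional state has favourable coherences. A Lyapunov functional must therefore have a drift that is at most exponentially small when the control is idle. The proof has three steps.
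\begin{enumerate}
\item We compare each check with a slow average of its record. We then add to $\|e^{-\theta\N}\psi\|^2$ all moments of the collective transitions directed toward these averages. The added terms vanish when checks and averages agree.
\item We estimate the drift in a frame that follows the control. The small part of the control enters through a causal filter. The large part enters through an anticausal filter, so it has to be specified in advance.
\item We show that polynomially many specifications in the time horizon suffice, and sum over them.
\end{enumerate}

\subsection{Construction of the Lyapunov functional}
Let $\theta$ be small and $0<\xi\leq\theta$. Constants $c,C$ do not depend on $\theta$, $\xi$ or $n$. Set
\[
\sigma^2=\sqrt\theta/n,\qquad\epsilon=1/(\theta n).
\]
We take $n$ large in terms of $\theta$ and $\xi$, so that in particular $\epsilon\leq\sigma\leq\xi$.

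\subsubsection{Elementary transitions and an auxiliary space}
Let $\mathcal A=[r]\cup[r]^2$ and $H_{(a,b)}=i[H_a,H_b]$. Each $H_\alpha$, $\alpha\in\mathcal A$, is a sum of Hermitian local terms. An operator $O$ has \emph{charge} $q\in\{-1,0,1\}^m$ if $[N_k,O]=q_kO$ for all $k$. Split each term of each $H_\alpha$ into components of definite charge, by inserting $\I=N_k+(\I-N_k)$ on both sides for every check that meets it. We call these components \emph{letters} and denote them by $h_j$, with field $\alpha(j)$ and charge $q^j$. The support of a letter is understood to include the inserted checks.

The norm and support size of a letter, and the number of letters at a site, are at most $C$. The adjoint of a letter is a letter of opposite charge. A letter is \emph{charged} if $q^j\neq0$. In that case
\[
\lambda_j:=\tfrac12\textstyle\sum_k\gamma_k(q^j_k)^2-i\,\omega\cdot q^j
\]
lies in a compact rectangle $\mathsf R$ of the open right half-plane, which is symmetric about the real axis and depends only on $D$.

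Let $\mathcal E$ be the Sobolev space $H^2(\mathsf R;\mathbb C^{\mathcal A})$ of functions of $\lambda\in\mathsf R\subset\mathbb R^2$. For $f\in\mathcal E$ and charged $j$, write $f_j=f_{\alpha(j)}(\lambda_j)$. We choose an equivalent Hilbert norm such that
\begin{equation}
|f_j|\leq\|f\|,\qquad\re\langle f,\lambda f\rangle\geq c_0\|f\|^2,\qquad c_0=c_0(D)>0.\label{Eq:Sobolev}
\end{equation}
For this, give derivatives of order $d$ the weight $\iota^{2d}$ in the squared norm. The terms in which a derivative falls on $\lambda$ are then $O(\iota)\|f\|^2$, so a small $\iota$ gives the second inequality. Rescaling and the Sobolev embedding give the first.

Let $\mathcal F$ be the completion of the symmetric algebra over the dual of $\mathcal E$ for the norm
\[
\|\phi\|^2=\sum_{p\geq0}(\pi_1\cdots\pi_p)^2\|\phi_p\|_\otimes^2,\qquad\pi_p=\min(\sigma\sqrt p,\xi),
\]
where $\phi_p$ is the component of degree $p$ and $\|\cdot\|_\otimes$ is the Hilbert tensor norm. Let $\p$ be the degree operator, and let $\zeta_j$ be multiplication by the linear form $f\mapsto f_j$. The $\zeta_j$ commute. Let $\partial_g$ be the derivative in the direction $g\in\mathcal E$, and let $\partial_\lambda$ be the derivation induced by $f\mapsto\lambda f$. They send the form $\zeta_j$ to $g_j$ and to $\lambda_j\zeta_j$ respectively.

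\begin{lemma}\label{Lemma:Fock}
For a unit vector $\phi\in\mathcal H\otimes\mathcal F$ in the domain of $\p$,
\begin{gather*}
\|\zeta_j\|\leq\xi,\qquad\|\zeta_j\phi\|\leq\sigma\av{\p+1}^{1/2},\qquad\|\zeta_j^*\phi\|\leq\sigma\av\p^{1/2},\\
\re\av{\partial_\lambda}\geq c_0\av\p,\qquad|\av{\partial_g}|\leq\|g\|\big(\av\p^{1/2}/\sigma+2\av\p/\xi\big).
\end{gather*}
\end{lemma}
The proof is in the appendix.

\subsubsection{The moving frame}
A \emph{label} is a deterministic tuple $(t_0,v_0,x^\sharp,\xi,s^0)$. Here $t_0\geq0$, $v_0\in\mathbb R^r$ with $|v_0|\leq1$, $s^0\in\mathbb R^m$, and $x^\sharp:[t_0,\infty)\to\mathbb R^{\mathcal A}$ is a step function with bounded support. Fix a label. Let $\kappa=\kappa(D)\geq D$ be the constant chosen in Lemma~\ref{Lemma:Coercive}. For $t\geq t_0$, define $x=(v,y)\in\mathbb R^r\times\mathbb R^{r^2}$ by
\[
\dot x=-\kappa x+\tilde u,\qquad x(t_0)=(v_0,0),\qquad\tilde u_a=u_a,\quad\tilde u_{(a,b)}=\tfrac12v_au_b.
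\]
Put $x^\flat=x-x^\sharp$, and define elements of $\mathcal E$ by
\begin{align*}
w^\flat(t,\lambda)&=x^\flat(t)+(\kappa-\bar\lambda)\int_{t_0}^te^{-\bar\lambda(t-t')}x^\flat(t')\,dt',\\
w^\sharp(t,\lambda)&=x^\sharp(t)-(\kappa+\lambda)\int_t^\infty e^{-\lambda(t'-t)}x^\sharp(t')\,dt'.
\end{align*}
Both are adapted, because $x^\sharp$ is deterministic. Their sum $w$ is absolutely continuous and satisfies
\begin{equation}
\dot w=\tilde u-\bar\lambda w^\flat+\lambda w^\sharp.\label{Eq:w}
\end{equation}
Set $\mu^\flat=|x^\flat|+\|w^\flat\|$, $\mu^\sharp=|x^\sharp|+\|w^\sharp\|$ and $\mu=\mu^\flat+\mu^\sharp$. Differentiating in $\lambda$ under the integrals gives
\begin{equation}
\mu^\bullet(t)\leq C|x^\bullet(t)|+C\int_{t_0}^\infty e^{-c|t-t'|}|x^\bullet(t')|\,dt',\qquad\bullet\in\{\flat,\sharp\}.\label{Eq:Kernel}
\end{equation}
For an uncharged letter put $w_j=x_{\alpha(j)}$. Define
\[
A=\sum_jw_jh_j,\qquad F=A-H(v),\qquad U=e^{iF}e^{iH(v)}.
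\]
The operators $A$ and $F$ are Hermitian. By~\eqref{Eq:w}, the coefficients of the letters in $H(v)$, $F$ and $\dot F$ are at most $C\mu$ in modulus.

\subsubsection{The weight}
Introduce the slow averages
\[
ds_k=\epsilon\Big(\frac{d\tilde Y_k}{2\sqrt{\gamma_k}}-s_k\,dt\Big),\qquad s(t_0)=s^0.
\]
They belong to the proof and are not part of the controller. Define an even, nonnegative, $1$-Lipschitz function $\varphi$ by
\[
\varphi(0)=0,\qquad\varphi'(d)=\varsigma(d)\tanh d,\qquad\varsigma(d)=\big(1+e^{-\theta^2n(d^2-1/9)}\big)^{-1}.
\]
We have $\varphi''\leq\varsigma+2\theta^2n\,d\varphi'$. Moreover $\varsigma\leq Cd\varphi'$ for $|d|\geq1/6$, and $\varsigma\leq e^{-\theta^2n/12}$ otherwise. Hence, for large $n$,
\begin{equation}
\varphi'(d)^2+1_{\{|d|\geq1/3\}}\leq Cd\varphi'(d),\qquad\epsilon\varphi''(d)\leq3\theta\,d\varphi'(d)+\epsilon e^{-\theta^2n/12}.\label{Eq:phi}
\end{equation}
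Also $\epsilon|\varphi''|\leq C$ and $(1+|d|)|\varphi'(d)-\varphi'(d-1)|\leq C$. Put
\[
d_k=s_k-N_k,\qquad V_k=1_{\{|d_k|\geq1/3\}},\qquad\mathcal V=\sum_kV_k,\qquad\mathcal D=\sum_kd_k\varphi'(d_k),
\]
so that $\mathcal V\leq C\mathcal D$. Let
\[
\vartheta(t)=\theta+\int_{t_0}^t\mu^2,\qquad B=\vartheta\N-\frac\theta2\sum_k\varphi(d_k).
\]
Up to a scalar, $B=\sum_kb_kN_k$. As long as $\vartheta\leq2\theta$, we have $\theta/2\leq b_k\leq3\theta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For a charged letter, let $k=k(j)$ be the first index with $q^j_k\neq0$. Set $\chi_j=\chi(s_k)$ if $q^j_k=1$, and $\chi_j=1-\chi(s_k)$ if $q^j_k=-1$. The cutoffs of a letter and of its adjoint add up to one. Finally, define
\[
c_j=\frac{2i}\theta\,\chi_j\sinh(b\cdot q^j),\qquad Z=\sum_{j\text{ charged}}c_j\,h_j\otimes\zeta_j,\qquad G=e^Ze^{-B},\qquad\phi=G(U\psi\otimes1).
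\]
The Lyapunov functional is $\|\phi\|^2$. Since $Z$ is bounded and raises the degree by one, $\phi$ lies in the domain of every power of $\p$. The purpose of the cutoffs is the identity
\begin{equation}
c_jh_j=c_jh_jV_{k(j)}.\label{Eq:Anchor}
\end{equation}
It also holds with $c_j$ replaced by any of its derivatives in $s$ or $\vartheta$.

\subsection{Estimation of the drift}
A \emph{local sum} of degree $p$ and size $\Delta$ is an operator $E=\sum_\nu O_\nu\otimes\zeta_{j_1(\nu)}\cdots\zeta_{j_p(\nu)}$ with the following properties. Each $O_\nu$ is a multiple of a nonempty product of letters and checks. For each site, the norms of the $O_\nu$ whose support contains it add up to at most $\Delta$. The sum is \emph{anchored} if each $O_\nu$ equals $O_\nu V_k$ for some check $k$ inside its support.

\begin{lemma}\label{Lemma:Local}
Let $E$ be such a sum, let $\phi$ be a unit vector in the domain of $\p$, and put $R=\sigma^2(n\av\p+\av{\mathcal V})$.
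\begin{enumerate}
\item[(a)] $|\av E|\leq\Delta n$ if $p=0$, and $|\av E|\leq\Delta n\xi^{p-1}\min(\xi,\sigma\av\p^{1/2})$ if $p\geq1$.
\item[(b)] If $p\leq1$ and each $O_\nu$ has nonzero charge and at most $C$ factors, then
\[
|\av E|\leq C\Delta\sqrt{n\av{\N+1}}\,(\sigma\av\p^{1/2})^p.
\]
\item[(c)] If $E$ is anchored, then $|\av E|\leq C\Delta R/\sigma$ for $p=1$, and $|\av E|\leq C\Delta\xi^{p-2}R$ for $p\geq2$.
\end{enumerate}
\end{lemma}
The proof is in the appendix. Write $d\|\phi\|^2=\mathcal K\|\phi\|^2dt+d(\text{local martingale})$ under $\mathbb Q$.

\begin{proposition}\label{Prop:Drift}
Assume \emph{\textbf{H0}--\textbf{H2}}. Let $\theta$ be small in terms of $D$, and $n$ large in terms of $D,\theta,\xi$. At almost every time at which
\begin{equation}
\mu\leq\theta^2,\qquad\mu^\flat\leq\xi,\qquad\vartheta\leq2\theta,\label{Eq:Small}
\end{equation}
we have
\[
\mathcal K\leq-c\theta\|(\I-P)A\Omega\|^2+C\theta^{3/2}n\mu^2+C\xi n\mu^\sharp+e^{-\theta^2n/12}
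\]
for any unit vector $\Omega=P\Omega$.
\end{proposition}
\begin{proof}
Normalize $\phi$ at the time considered. Let $\partial_k=\partial/\partial s_k$ and
\begin{gather*}
H'=U(H_0+H(u))U^*+i\dot UU^*,\qquad\hat H=GH'G^{-1},\\
\hat N_k=GUN_kU^*G^{-1}=N_k+X_k,\qquad S_k=(\partial_kG)G^{-1}.
\end{gather*}
It\^o's formula gives $\mathcal K=\mathcal K_1+\mathcal K_2+\mathcal K_3$, where
\begin{align*}
\mathcal K_1&=\re\av{-2i\hat H}+\sum_k\gamma_k\big(\|\hat N_k\phi\|^2-\re\av{\hat N_k}\big),\qquad
\mathcal K_2=2\mu^2\re\av{(\partial_\vartheta G)G^{-1}},\\
\mathcal K_3&=\sum_k\Big(\epsilon\re\av{S_k\hat N_k+\hat N_k^*S_k-2s_kS_k}+\frac{\epsilon^2}{4\gamma_k}\re\av{\partial_kS_k+S_k^2+S_k^*S_k}\Big).
\end{align*}
Write $X_k=X_k^0+X_k^+$, where $X_k^0$ is the part of degree zero in $\zeta$. Since $\hat N_k$ is idempotent, $X_k=N_kX_k+X_kN_k+X_k^2$. Therefore $\mathcal K_1=\re\av M+\sum_k\gamma_k\|X_k^+\phi\|^2$, with
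\begin{equation}
M=-2i\hat H+\sum_k\gamma_k\big([N_k,X_k]-X_k^2+X_k^{0*}X_k^0+2X_k^{0*}X_k^+\big).\label{Eq:M}
\end{equation}
The operator $M$ contains no $\zeta_j^*$.

\smallskip\emph{Step 1: expansions.} For any derivation $\partial$,
\begin{equation}
(\partial e^Z)e^{-Z}=\sum_{l\geq0}\frac{\ad_Z^l(\partial Z)}{(l+1)!}.\label{Eq:Duhamel}
\end{equation}
Applying the same formula to the factors of $U$, and using $\dot v=u-\kappa v$, we get
\[
H'=UH_0U^*+e^{i\ad_F}\Big(\kappa H(v)+\sum_{l\geq1}\frac{l\,(i\ad_{H(v)})^lH(u)}{(l+1)!}\Big)-\sum_{l\geq0}\frac{(i\ad_F)^l\dot F}{(l+1)!}.
\]
Give $H(v)$, $F$ and $\dot F$ order one. The first-order parts of $H'$ and $UN_kU^*$ are
\begin{equation}
H^{(1)}=\sum_j\big(\tilde u_{\alpha(j)}-\dot w_j-i(\omega\cdot q^j)w_j\big)h_j,\qquad X_k^{(1)}=i[A,N_k]=-i\sum_jq^j_kw_jh_j.\label{Eq:First}
\end{equation}
The parts of every order are Hermitian.

Let $M_{p,l}$ be the part of $M$ of degree $p$ and order $l$. It is a local sum of size at most $C^{p+l+1}\mu^l$. To see this, note that each series starts from a root letter or check and applies at most three exponential-type series of commutators. In a $d$-fold nested commutator, each new letter must meet an earlier factor, which leaves at most $C^dd!$ products. The factorials in the series compensate $d!$ up to a factor $3^d$. At most $C^{d+1}$ roots can reach a given site. Conjugation by $e^{-B}$ multiplies a product of charge $q$ by $e^{-b\cdot q}$, where $|b\cdot q|\leq C\theta(d+1)$. Products of two series with the same root obey the same bounds, as do the series in~\eqref{Eq:Duhamel}. All series converge absolutely since $\xi,\mu\leq\theta$.

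We record two consequences. Let $M^\circ_{p,l}$ be obtained by replacing the conjugation factors $e^{-b\cdot q}$ by one, with $Z$ unchanged. Then $M_{p,l}-M_{p,l}^\circ$ has size at most $\theta C^{p+l+1}\mu^l$. Also, all terms of positive degree and order zero are anchored. This follows from~\eqref{Eq:Anchor}, applied to the rightmost letter.

\smallskip\emph{Step 2: the squares.} For a term of degree $p\geq1$ in $X_k^+$, Lemma~\ref{Lemma:Fock} bounds the norm of its action on $\phi$ by $\|O_\nu\|\xi^{p-1}\sigma\av{\p+1}^{1/2}$. If the term is anchored at $k'$, the last factor improves to $\av{(\p+1)V_{k'}}^{1/2}$. The remaining terms carry a factor $\mu$. The Cauchy--Schwarz inequality and $\mathcal V\leq Dn$ give
\begin{equation}
\sum_k\|X_k^+\phi\|^2\leq CR+C\sigma^2n\mu^2.\label{Eq:Squares}
\end{equation}

\smallskip\emph{Step 3: order zero.} We have $\re M_{0,0}=0$ and
\[
M_{1,0}=-2i[Z,H_0]+\sum_k\gamma_k[N_k,[Z,N_k]]=-2\sum_j\lambda_jc_jh_j\zeta_j=-2\,\partial_\lambda Z.
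\]
By~\eqref{Eq:Duhamel}, $(\partial_\lambda Z)\phi$ differs from $\partial_\lambda\phi$ by anchored sums of degree at least two acting on $\phi$. Lemmas~\ref{Lemma:Fock} and~\ref{Lemma:Local}(c) give
\begin{equation}
\sum_p\re\av{M_{p,0}}\leq-2c_0\av\p+CR.\label{Eq:Order0}
\end{equation}

\smallskip\emph{Step 4: degree zero, order one.} Put $g=\tilde u-\dot w+\lambda w$. By~\eqref{Eq:w}, $g=2\re(\lambda)w^\flat$, so $\|g\|\leq C\mu^\flat$. From~\eqref{Eq:First} and the fact that adjoint cutoffs add up to one,
\[
\re M_{0,1}=\sum_{j\text{ charged}}2i\sinh(b\cdot q^j)\,g_jh_j=2\theta\re(\partial_gZ).
\]
By~\eqref{Eq:Duhamel}, $(\partial_gZ)\phi$ differs from $\partial_g\phi$ by sums of degree $p\geq1$ and size $C^{p+1}\mu$ acting on $\phi$. Lemmas~\ref{Lemma:Fock} and~\ref{Lemma:Local}(a), together with $\mu^\flat\leq\xi$, yield
\begin{equation}
\re\av{M_{0,1}}\leq C\theta\av\p+C\theta\mu\,(\sigma^{-1}+n\sigma)\av\p^{1/2}.\label{Eq:01}
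\end{equation}

\smallskip\emph{Step 5: mixed terms.} From~\eqref{Eq:M},
\[
M_{1,1}^\circ=-2i[Z,H^{(1)}]+\sum_k\gamma_k\Big([N_k,[Z,X_k^{(1)}]]+[X_k^{(1)},[Z,N_k]]\Big).
\]
The middle term has no component of charge zero. By~\eqref{Eq:First}, the component of charge zero of the other two is
\[
2i\sum_{q^{j'}=-q^j\neq0}c_{j'}\zeta_{j'}\,(\tilde u-\dot w-\bar\lambda w)_j\,[h_j,h_{j'}].
\]
By~\eqref{Eq:w}, $\tilde u-\dot w-\bar\lambda w=-2\re(\lambda)w^\sharp$, so this component has size $C\mu^\sharp$. Apply Lemma~\ref{Lemma:Local}(a) to it, and Lemma~\ref{Lemma:Local}(b) to the rest of $M^\circ_{1,1}$. Apply Lemma~\ref{Lemma:Local}(a) also to $M_{1,1}-M_{1,1}^\circ$ and to the higher mixed terms, each of which gains a factor $\theta$, $\xi$ or $\mu$. This gives
\begin{equation}
\sum_{p,l\geq1}|\av{M_{p,l}}|\leq C\xi n\mu^\sharp+C\mu\sigma\av\p^{1/2}\Big(\theta n+\sqrt{n\av{\N+1}}\Big).\label{Eq:Mixed}
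\end{equation}

\smallskip\emph{Step 6: creation of violated checks.} Each $M_{0,l}^\circ$ is anti-Hermitian, so we may subtract it from $M_{0,l}$. The orders $l\geq3$ then contribute at most $C\theta n\mu^3$. At order two, what remains of $-2i\hat H+\sum_k\gamma_k[N_k,X_k]$ has size $C\theta\mu^2$. It has no component of charge zero, because $e^{-b\cdot q}-1$ vanishes at $q=0$. So Lemma~\ref{Lemma:Local}(b) applies to it.

For the quadratic terms, let $X=X_k^{(1)}$ and $\tilde X=e^{-B}Xe^B$. Let $B_k$ be the sum of the $b_lN_l$ over $l=k$ and the checks that meet $X$. Then
\[
\tilde X^*\tilde X-\re\tilde X^2=B_kX^2+X^2B_k-2XB_kX+O(\theta^2\mu^2).
\]
We have $\sum_l\|N_l\phi\|\leq\sqrt{m\av\N}$. Hence the first two terms, summed over $k$, contribute at most $C\theta\mu^2\sqrt{n\av\N}$. Since $B_k\geq\theta N_k/2$, we also have $2\av{XB_kX}\geq\theta\|A_k\phi\|^2$, where $A_k=N_kA(\I-N_k)$.

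The operator $A_k$ belongs to the algebra in \textbf{H2}. Thus $Q_kA_k^*A_kQ_k=\|A_k\Omega\|^2Q_k$, and
\[
\|A_k\phi\|^2\geq\|A_k\Omega\|^2-C\mu^2\|(\I-Q_k)\phi\|.
\]
Now $\sum_k\|(\I-Q_k)\phi\|\leq C\sqrt{n\av\N}$ and $\sum_k\|A_k\Omega\|^2=\|\N^{1/2}A\Omega\|^2\geq\|(\I-P)A\Omega\|^2$. Therefore
\begin{equation}
\sum_{l\geq2}\re\av{M_{0,l}}\leq-c\theta\|(\I-P)A\Omega\|^2+C\theta\mu^2\Big(\theta n+\sqrt{n\av{\N+1}}\Big).\label{Eq:02}
\end{equation}

\smallskip\emph{Step 7: variation of the weight.} The degree-zero part of $(\partial_\vartheta G)G^{-1}$ is $-\N$, and $|\partial_\vartheta c_j|\leq C/\theta$. Since $\mu\leq\theta^2$, Lemma~\ref{Lemma:Local}(a) gives
\begin{equation}
\mathcal K_2\leq-2\mu^2\av\N+C\theta\mu n\sigma\av\p^{1/2}.\label{Eq:K2}
\end{equation}

Next, $S_k=\frac\theta2\varphi'(d_k)+S_k^+$, where $S_k^+$ is an anchored series of positive degree rooted at the check $k$. By the bounds stated after~\eqref{Eq:phi}, the degree-$p$ parts of $S_k^+$, $s_kS_k^+$ and $\epsilon\partial_kS_k^+$, summed over $k$, have size at most $C^{p+1}$. Consider the part of $\mathcal K_3$ given by
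\[
\sum_k\re\Big\langle\epsilon(S_kN_k+N_kS_k-2s_kS_k)+\frac{\epsilon^2}{4\gamma_k}\partial_kS_k\Big\rangle.
\]
Its terms of positive degree contribute at most $CR$, by Lemma~\ref{Lemma:Local}(c) and $\epsilon\leq\sigma$. Its terms of degree zero equal $-\epsilon\theta\av{\mathcal D}+\sum_k\epsilon^2\theta\av{\varphi''(d_k)}/(8\gamma_k)$. The rest of $\mathcal K_3$ is at most
\[
C\epsilon\sum_k\big(\|X_k\phi\|^2+\|S_k\phi\|^2+\|S_k^*\phi\|^2\big)\leq C\epsilon\big(n\mu^2+\theta^2\av{\mathcal D}+R\big).
\]
Here we used the argument of Step 2 and the bound $\|S_k^{+*}\phi\|\leq C\sigma\av\p^{1/2}$. By~\eqref{Eq:phi} and $\epsilon\theta=1/n$,
\begin{equation}
\mathcal K_3\leq-\frac{\av{\mathcal D}}{2n}+CR+C\mu^2/\theta+e^{-\theta^2n/12}.\label{Eq:K3}
\end{equation}

\smallskip\emph{Step 8: summation.} Add~\eqref{Eq:Squares}--\eqref{Eq:K3} and substitute $\sigma^2=\sqrt\theta/n$. By Young's inequality, the error terms that contain $\mu$, apart from $C\xi n\mu^\sharp$, total at most
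\[
c_0\av\p+C\sqrt\theta\,\mu^2\av\N+C\theta^{3/2}n\mu^2
\]
for large $n$. Also $R\leq C\sqrt\theta(\av\p+\av{\mathcal D}/n)$. For small $\theta$, the negative terms $-2c_0\av\p$, $-2\mu^2\av\N$ and $-\av{\mathcal D}/(2n)$ absorb every term that depends on $\phi$. The claimed bound remains.
\end{proof}

\subsection{Decomposition of the control signal}
This subsection is deterministic. Let $|u|\leq D$, with $u=0$ outside $[0,T]$ and $T\geq2$. Define the remaining \emph{activity} $a(t)$ by
\[
\check v(t)=-\int_t^\infty e^{-\kappa(t'-t)}u(t')\,dt',\qquad a(t)=\int_t^\infty|\check v|^2.
\]
Then $|\check v|\leq1$. Norms of signals are taken on $[t_0,\infty)$. Integrating $\frac d{dt}|v-\check v|^2=-2\kappa(|v|^2-|\check v|^2)$ gives
\begin{equation}
\|v\|_2^2=a(t_0)+|v_0-\check v(t_0)|^2/(2\kappa).\label{Eq:Energy}
\end{equation}
The signals $x$ and $\check v$ are bounded by $C$ and are $C$-Lipschitz. We use repeatedly that a $C$-Lipschitz function $f$ on a half-line satisfies $\|f\|_\infty^3\leq C\|f\|_2^2$.

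\begin{lemma}\label{Lemma:Coercive}
Assume \emph{\textbf{H0}, \textbf{H1}, \textbf{H3}}, and let $\kappa$ be large in terms of $D$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\|v\|_2^2\leq2a$ and $|x^\sharp|\leq C|x|$, where $a=a(t_0)$;
\item[(ii)] $t_0=0$, $v_0=0$, $x^\sharp=0$ and $a=a(-\infty)$.
\end{enumerate}
Then $\|\mu\|_2^2+\|\mu\|_\infty^3\leq Ca$, $\mu(t)\leq Ce^{-c(t-T)}$ for $t\geq T$, and
\[
\int_{t_0}^\infty\|(\I-P)A\Omega\|^2\geq cna-Cn\int_{t_0}^\infty\mu^\flat\mu^\sharp.
\]
\end{lemma}
\begin{proof}
In case (ii), \eqref{Eq:Energy} gives $\|v\|_2^2=a$. We then extend $x,w,\tilde u$ by zero and argue on the whole line, where~\eqref{Eq:w} still holds. In both cases $\|y\|_2\leq D\|v\|_2/(2\kappa)$, so $\|x\|_2^2\leq3a$. Moreover, $x$ decays exponentially after $T$. The bounds on $\mu$ follow from~\eqref{Eq:Kernel}.

For $f\in\mathcal E$ put $Jf=\sum_{j\text{ charged}}f_jh_j\Omega$, so that $Jw=(\I-P)A\Omega$. Different charges give orthogonal vectors, each nonzero charge belongs to at most $C$ letters, and $\lambda_j$ depends only on the charge. Hence
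\[
\|Jf\|\leq C\sqrt n\|f\|,\qquad\|J(\lambda f)\|+\|J(\bar\lambda f)\|\leq C\|Jf\|,
\]
with constants independent of $\kappa$. Define $\check x=(\check v,\check y)$ from $\tilde u$ as $\check v$ is defined from $u$. Then $\|\check y\|_2\leq D\sqrt a/\kappa$, and \textbf{H3} gives
\[
\|J\check x\|_2\geq\sqrt{na}\,(D^{-1/2}-C/\kappa).
\]
We fix $\kappa\geq D$ so that the bracket is at least $D^{-1/2}/2$.

On the other hand, \eqref{Eq:w} and an integration by parts give
\[
\check x(t)=w(t)-\int_t^\infty e^{-\kappa(t'-t)}\big(\kappa w+\bar\lambda w^\flat-\lambda w^\sharp\big)(t')\,dt'.
\]
Thus $\|J\check x\|_2^2\leq C(\|Jw^\flat\|_2^2+\|Jw^\sharp\|_2^2)\leq C\|Jw\|_2^2+Cn\int\mu^\flat\mu^\sharp$.
\end{proof}

\begin{lemma}\label{Lemma:Labels}
Let $0<a_0<1$. There is a family of at most $T^{C'}$ labels, with $C'=C'(D,\theta,a_0)$, all having $s^0=0$ and $1/C'\leq\xi\leq C\theta^2a_0$, with the following property. Whenever $a(0)>a_0$, some label of the family satisfies Lemma~\ref{Lemma:Coercive}(i) and
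\[
t_0\leq T,\qquad a_0/2\leq a(t_0)\leq a_0,\qquad\mu^\flat\leq\xi,\qquad\xi\|\mu^\sharp\|_1\leq C\theta^2a_0.
\]
\end{lemma}
\begin{proof}
Let $t_0$ be the first positive multiple of $a_0/2$ with $a(t_0)\leq a_0$. Since $a$ is $1$-Lipschitz, $a(t_0)\geq a_0/2$, and so $t_0<T$. Choose $v_0$ in a fixed finite net of the unit ball with $|v_0-\check v(t_0)|^2\leq a_0$. By~\eqref{Eq:Energy}, $\|v\|_2^2\leq2a(t_0)$.

Consider the scales $\varrho=2^{-l}\theta^2a_0$ for $1\leq l\leq\lceil\theta^{-2}\rceil$. Summing a geometric series under the integral gives
\[
\sum_\varrho\varrho\int|x|\,1_{\{|x|\geq\varrho\}}\leq2\|x\|_2^2\leq6a_0.
\]
Choose a scale whose term is at most $6\theta^2a_0$, and cut $[t_0,\infty)$ into cells of length $\varrho$. If $|x|\geq\varrho$ throughout a cell, let $x^\sharp$ on that cell be a point of $\varrho\mathbb Z^{\mathcal A}$ nearest to the value of $x$ at its left end. Otherwise put $x^\sharp=0$ on that cell. The Lipschitz bound gives
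\[
|x^\flat|\leq C\varrho,\qquad|x^\sharp|\leq C|x|\,1_{\{|x|\geq\varrho\}}.
\]
By~\eqref{Eq:Kernel}, the required inequalities hold with $\xi=C\varrho$.

It remains to count. The function $x^\sharp$ is nonzero on at most $3a_0/\varrho^3$ cells, all contained in $[0,T+C\log(C/\varrho)]$. The numbers of its possible values, of scales and of net points do not depend on $T$. There are at most $2T/a_0$ choices of $t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lower}}
Let $T=e^{c_*n}$ with $c_*\leq\theta^2/24$, and let $T'=T+n$. Replace $u$ by zero after $\tau$. The populations are then martingales after $\tau$, so we may evaluate the left-hand side of the theorem at time $T'$. Fix this feedback functional. By linearity, we may assume that $\rho(0)=\psi(0)\psi(0)^*$. For~\eqref{Eq:Main2} we may also assume that $\psi(0)$ has a definite syndrome. By~\eqref{Eq:Rep}, the quantity to bound is $\E_{\mathbb Q}\|e^{-2\theta\N}\psi(T')\|^2$.

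Fix a label, and let $\mathcal G$ be an event on which~\eqref{Eq:Small} holds at all times and Lemma~\ref{Lemma:Coercive} applies. For small $\theta$, Proposition~\ref{Prop:Drift} and that lemma give, on $\mathcal G$,
\begin{equation}
\int_{t_0}^{T'}\mathcal K\leq-c\theta na+Cn\xi\|\mu^\sharp\|_1+e^{-c\theta^2n}.\label{Eq:Integral}
\end{equation}
The last term accounts for $T'e^{-\theta^2n/12}$ and for the tail of the integral beyond $T'$.

The degree-zero component of $\phi$ is $e^{-B}U\psi$. On $\mathcal G$ we have $B\leq2\theta\N$ and $\|U(T')-\I\|\leq Cn\mu(T')\leq e^{-cn}$. The process $\|\phi(t)\|^2\exp(-\int_{t_0}^t\mathcal K)$ is defined on all paths. It is a nonnegative local martingale, hence a supermartingale. Therefore, if the right-hand side of~\eqref{Eq:Integral} is at most a constant $L$ on $\mathcal G$,
\begin{equation}
\E_{\mathbb Q}\big[\|e^{-2\theta\N}\psi(T')\|^2;\mathcal G\big]\leq e^L\,\E_{\mathbb Q}\|\phi(t_0)\|^2+2e^{-cn}\,\E_{\mathbb Q}\big[\|\psi(T')\|^2;\mathcal G\big].\label{Eq:OneLabel}
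\end{equation}
If $s^0=0$, then $B(t_0)\geq\theta\N/2$. As $\|Z\|\leq Cn\xi$, we then have
\begin{equation}
\|\phi(t_0)\|^2\leq e^{Cn\xi}\,\|e^{-\theta\N/2}U(t_0)\psi(t_0)\|^2.\label{Eq:Initial}
\end{equation}
Choose $\xi_0\leq\theta^2$ with $C\xi_0\leq\delta/2$, and then choose $a_0$ small in terms of $\xi_0$. We split the paths into two classes.

\smallskip\emph{Paths with $a(0)\leq a_0$.} Use the label $(0,0,0,\xi_0,s^0)$. Here
\[
a(-\infty)=a(0)+|\check v(0)|^2/(2\kappa)\leq Ca_0^{2/3}.
\]
So Lemma~\ref{Lemma:Coercive}(ii) gives~\eqref{Eq:Small} if $a_0$ is small. We may take $L=e^{-c\theta^2n}$, and $U(0)=\I$. For~\eqref{Eq:Main1}, take $s^0=0$ and use~\eqref{Eq:Initial}. For~\eqref{Eq:Main2}, take $s^0$ equal to the syndrome of $\psi(0)$. Then $Z(\psi(0)\otimes1)=0$ by~\eqref{Eq:Anchor}, and $\|\phi(0)\|^2=\langle\psi(0),e^{-2\theta\N}\psi(0)\rangle$. In both cases~\eqref{Eq:OneLabel} gives the first term of the claimed bound, up to an exponentially small error.

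\smallskip\emph{Paths with $a(0)>a_0$.} Partition these paths according to the first suitable label in Lemma~\ref{Lemma:Labels}. On each part, \eqref{Eq:Small} holds for small $a_0$, and~\eqref{Eq:Integral} allows $L=-c\theta a_0n$ for small $\theta$ and large $n$. By~\eqref{Eq:Initial}, $\E_{\mathbb Q}\|\phi(t_0)\|^2\leq e^{C\theta^2a_0n}$. Summing~\eqref{Eq:OneLabel} over the parts bounds their total contribution by
\[
T^{C'}e^{-c\theta a_0n}+2e^{-cn}.
\]

The conditions imposed on $\theta$ involve only $D$. Taking $c_*$ small in terms of $\theta$, $a_0$ and $C'$ completes the proof.\hfill$\square$

\subsection{Application of Theorem~\ref{Thm:Lower}: hitting times and homogeneous systems}
\begin{corollary}\label{Cor:Hitting}
Let $\beta>0$ and suppose that $\Tr(\rho(0)1_{\{\N<\beta n\}})\leq e^{-\beta n}$.
\begin{enumerate}
\item[(i)] Under \emph{\textbf{H0}--\textbf{H3}}, there is $c_1=c_1(D,\beta)>0$ such that, for large $n$ and every feedback,
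\[
\mathbb P\Big(\sup_{t\leq e^{c_1n}}\Tr\big(\rho(t)1_{\{\N\leq c_1n\}}\big)\geq e^{-c_1n}\Big)\leq e^{-c_1n}.
\]
\item[(ii)] Let $r=1$ and let the sites form the torus $(\mathbb Z/\ell\mathbb Z)^d$. Suppose that the checks and terms are all the translates of finitely many fixed finite-range operators, and that \emph{\textbf{H0}--\textbf{H2}} hold for large $\ell$. Then the same bound holds for large $\ell$ with $P$ in place of $1_{\{\N\leq c_1n\}}$, for some $c_1>0$ independent of $\ell$ and of the feedback.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We have $\Tr(e^{-\theta\N}\rho(0))\leq2e^{-\theta\beta n}$. With $\delta=\theta\beta/2$, the right-hand side of~\eqref{Eq:Main1} is at most $e^{-2c'n}$ for some $c'>0$. Stop when $\Tr(e^{-4\theta\N}\rho(t))$ reaches $e^{-c'n}$, or at time $e^{c_*n}$. Markov's inequality and the bound $1_{\{\N\leq c_1n\}}\leq e^{4\theta c_1n}e^{-4\theta\N}$ give the claim for small $c_1$.

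(ii) Let $A_k=N_kH_1(\I-N_k)$. By \textbf{H2}, $Q_kA_k^*A_kQ_k=\beta_kQ_k$ for some $\beta_k\geq0$. This identity is local, so for large $\ell$ the number $\beta_k$ depends only on the type of the check. For every unit $\Omega=P\Omega$, the vector $H_1\Omega$ lies in the subspace $\N\leq D^2$, and $\|\N^{1/2}H_1\Omega\|^2=\sum_k\beta_k$. If some type has $\beta_k>0$, then \textbf{H3} holds after enlarging $D$, and (i) applies. Otherwise $[H_1,P]=0$. Then $\Tr(P\rho(t))$ is a martingale under every feedback, and Doob's inequality applies.
\end{proof}

\section{Polynomial-time stabilization by a filter of linear size}\label{Sec:Upper}
We now design a field that moves violated checks and can create or remove them at one place only. Let $\mathsf S_1,\dots,\mathsf S_m$, $m\geq2$, be independent commuting Hermitian Pauli operators, and let $N_k=(\I-\mathsf S_k)/2$. Choose mutually commuting Hermitian Pauli operators $\mathsf T_k$ such that, among the $\mathsf S_l$, the operator $\mathsf T_1$ anticommutes exactly with $\mathsf S_1$, and $\mathsf T_k$, $k\geq2$, exactly with $\mathsf S_{k-1}$ and $\mathsf S_k$. They exist: complete the $\mathsf S_k$ to a symplectic basis and multiply consecutive dual elements. Set
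\begin{equation}
H_1=\sum_{k=1}^m\mathsf G_k,\qquad\mathsf G_1=\mathsf T_1,\qquad\mathsf G_k=\mathsf T_k(N_{k-1}-N_k)^2\quad(k\geq2).\label{Eq:Ratchet}
\end{equation}
Regard the ones of a syndrome as particles on $[m]$. The move $\mathsf G_k$ makes a particle hop between $k-1$ and $k$, while $\mathsf G_1$ creates or removes a particle at position $1$.

For $\nu>0$, put $\nu_1=2\nu$, $\nu_k=\nu$ for even $k$, and $\nu_k=0$ for odd $k\geq3$. With the convention $\omega_0=\gamma_0=0$, assume:
\begin{itemize}
\item[\textbf{H0'}:] $D^{-1}\leq\gamma_k\leq D$, $\eta_k\geq D^{-1}$ and $\big||\omega_k-\omega_{k-1}|-\nu_k\big|\leq1/4$ for all $k\in[m]$.
\end{itemize}
For example, one may take $\omega=\nu(2,1,1,2,2,1,1,\dots)$.

The feedback has an amplitude $\varepsilon$ and a reading time $t_r$. It alternates between two phases and starts with a reading.
\begin{itemize}
\item \emph{Reading}, begun at time $t_1$. Set $u=0$ and $I_k(t)=Y_k(t)-Y_k(t_1)$. At the times $t_1+lt_r$, $l=1,2,\dots$, declare check $k$ violated if $I_k\geq lt_r/D$. If no check is declared violated, keep reading. Otherwise apply pulse $k$ for the smallest such $k$.
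\item \emph{Pulse $k$.} Apply $u=\varepsilon\cos(\nu_kt)$ for $0\leq t\leq1$, with time counted from the start of the pulse. Then begin a new reading.
\end{itemize}

\begin{theorem}\label{Thm:Upper}
There are $\nu,\varepsilon,C_r>0$, depending only on $D$, with the following property. Consider~\eqref{Eq:SME} with the single control Hamiltonian~\eqref{Eq:Ratchet}, assume \emph{\textbf{H0'}}, and use the feedback above with $t_r=C_r\log m$. Then, for every initial state and every $t\geq0$,
\[
\E\big(1-\Tr(P\rho(t))\big)\leq C\exp\Big(-\frac{ct}{m^2\log m}\Big).
\]
Almost surely, only finitely many pulses are applied, and
\[
\limsup_{t\to\infty}\frac1t\log\big(1-\Tr(P\rho(t))\big)\leq-2\min_k\eta_k\gamma_k.
\]
\end{theorem}

We first study an \emph{ideal chain}, in which each reading is replaced by a projective measurement of the syndrome. Let $\mathsf x_p(z)$ be the position of the $p$-th particle counted from the right, with $\mathsf x_p(z)=0$ if there are fewer than $p$ particles. Put
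\[
R_{k,l}=\int_0^1\!\!\int_0^1\cos(\nu_kt)\cos(\nu_kt')\,e^{-(\gamma_{l-1}+\gamma_l)|t-t'|/2}\cos\big((\omega_l-\omega_{l-1})(t-t')\big)\,dt\,dt'.
\]
Expand the cosines into exponentials and integrate by parts in the terms with a frequency of order $\nu$. If $\nu_k\neq\nu_l$, all terms are of this kind. If $\nu_k=\nu_l$, the other terms add up to at least $e^{-D}\cos(1/4)/4$. Hence, for large $\nu$,
\begin{equation}
R_{k,k}\geq R_0:=e^{-D}/5,\qquad|R_{k,l}|\leq C/\nu\quad\text{if }\nu_k\neq\nu_l.\label{Eq:Rates}
\end{equation}

\begin{lemma}\label{Lemma:Pulse}
Apply pulse $k$, with $\varepsilon\leq1/2$, to any state of syndrome $z$. Let $z'$ be the syndrome measured afterwards. The following hold with absolute constants.
\begin{enumerate}
\item[(a)] $\mathbb P(|\mathsf x_p(z')-\mathsf x_p(z)|\geq d)\leq C\varepsilon^{2d}$ for $d\geq1$.
\item[(b)] For $l\in[m]$, the probability that $1_{\{\mathsf x_p\geq l\}}$ changes is $\varepsilon^2R_{k,l}+O(\varepsilon^3)$ if the move $\mathsf G_l$ applied to $z$ changes it. Otherwise it is $O(\varepsilon^3)$.
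\end{enumerate}
\end{lemma}
\begin{proof}
During a pulse, the mean state follows the Lindblad equation given by the drift of~\eqref{Eq:SME}. Its uncontrolled part fixes every function of the checks.

(a) From any syndrome, at most two moves change $\mathsf x_p$, each by one. For $O=\varepsilon^{\pm2\mathsf x_p}$, the Schur test therefore gives $\|O^{-1/2}[H_1,O]O^{-1/2}\|\leq2/\varepsilon$. Since $|u|\leq\varepsilon$, the mean of $O$ grows by at most a factor $e^2$. Markov's inequality gives the claim.

(b) The observable $O=1_{\{\mathsf x_p\geq l\}}=1_{\{N_l+\dots+N_m\geq p\}}$ commutes with all checks and with all moves except $\mathsf G_l$. Apply Duhamel's formula three times to its Heisenberg evolution. The first-order term has zero mean. The coherence created by $\mathsf G_l$ decays at rate $(\gamma_{l-1}+\gamma_l)/2$ and rotates at frequency $\omega_l-\omega_{l-1}$. The second-order term is therefore $\varepsilon^2R_{k,l}$ times the change of $O$ under that move.

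For the remainder, consider an operator that commutes with all moves and checks indexed outside an interval. It keeps this property under $\ad_{H_1}$ and under the uncontrolled semigroup, if the interval is enlarged by one at each end. Thus only boundedly many moves contribute to the three commutators. All propagators are contractions, so the remainder is $O(\varepsilon^3)$.
\end{proof}

\begin{lemma}\label{Lemma:Ideal}
For $\nu$ large and $\varepsilon$ small in terms of $D$, the ideal chain reaches $z=0$ after at most $8m^2/(R_0\varepsilon^2)$ pulses in mean, from any state.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lemma:Pulse}(a), the conditional mean increment of every $\mathsf x_p$ is at most $C_1\varepsilon^2$ per step, with $C_1$ absolute. Suppose that a step starts with exactly $p\geq1$ particles, so that pulse $k=\mathsf x_p$ is used. Apply Lemma~\ref{Lemma:Pulse}(b) to $\mathsf x_p$ with $l=k$ and, if $k<m$, with $l=k+1$. Apply it also to $\mathsf x_{p+1}$ with $l=1$. The move $\mathsf G_1$ creates a particle only if $k\geq2$, in which case $\nu_k\neq\nu_1$. With~\eqref{Eq:Rates} and part (a), we obtain
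\begin{equation}
\E\,\Delta\mathsf x_p\leq-R_0\varepsilon^2/2,\qquad\mathbb P(\mathsf x_{p+1}(z')\geq1)\leq C\varepsilon^2(\nu^{-1}+\varepsilon).\label{Eq:Attended}
\end{equation}

Let $\tau_p$ be the first time at which fewer than $p$ particles remain, and let $K=8/R_0$. We prove by induction on $M$ that, for all $p\geq1$ and all states of definite syndrome with exactly $p$ particles,
\begin{equation}
\varepsilon^2\,\E(\tau_p\wedge M)\leq K\mathsf x_p.\label{Eq:Induction}
\end{equation}
This is trivial for $M=0$. Assume it for $M-1$.

First consider a state with $p+d$ particles, $d\geq1$, and put $\ell=\mathsf x_{p+1}$, so that $\ell\geq d$. For $0\leq j\leq d$ let $e_j=\varepsilon^2\E(\tau_{p+d+1-j}\wedge(M-1))$, so that $e_0=0$. At the corresponding stopping time, the mean of $\mathsf x_{p+1}$ is at most $\ell+C_1e_j$. Moreover $\mathsf x_{p+d-j}\leq\mathsf x_{p+1}$ for $j<d$. The induction hypothesis gives $e_{j+1}\leq e_j+K(\ell+C_1e_j)$. Hence
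\begin{equation}
\varepsilon^2\,\E\big(\tau_{p+1}\wedge(M-1)\big)=e_d\leq K_1^\ell,\label{Eq:Excursion}
\end{equation}
where $K_1\geq1$ depends only on $K$ and $C_1$.

Now start with exactly $p$ particles. Among the first $\tau_p\wedge M$ steps, let $M_=$ count those that start with $p$ particles, and let $M_>$ count the others. Each run of steps of the second kind follows a step of the first kind. By~\eqref{Eq:Attended}, \eqref{Eq:Excursion} and Lemma~\ref{Lemma:Pulse}(a),
\[
\E M_>\leq C\Big(K_1(\nu^{-1}+\varepsilon)+\sum_{\ell\geq2}K_1^\ell\varepsilon^{2\ell-2}\Big)\E M_=.
\]
Choose $\nu$ and $\varepsilon$, independently of $M$, so that the prefactor is at most $\min(1,R_0/(4C_1))$. Optional stopping for $\mathsf x_p\geq0$ gives
\[
0\leq\mathsf x_p-\tfrac12R_0\varepsilon^2\E M_=+C_1\varepsilon^2\E M_>\leq\mathsf x_p-\tfrac14R_0\varepsilon^2\E M_=.
\]
Since $\E(\tau_p\wedge M)\leq2\E M_=$, this proves~\eqref{Eq:Induction}.

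Let $M\to\infty$. At most $m$ successive decreases of the particle number are needed, and each takes at most $Km/\varepsilon^2$ steps in mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
Use the mixture representation of Section~\ref{Sec:Model} for each reading. Given $z$, the drift of $I_k$ is either $0$ or at least $2/D$. So the $l$-th test misreads the syndrome with probability at most $\beta^l$, where $\beta=me^{-t_r/(2D^2)}$. We take $t_r$ large enough that $\beta\leq1/4$.

We compare a reading with a projective measurement. By~\eqref{Eq:Linear}, its first window is described by an isometry $\sum_zP_z\otimes f_z$, where the $f_z\in L^2(\mathbb Q)$ are unit vectors. Restrict each $f_z$ to the event that the test reads $z$, and normalize it. This changes the isometry by at most $\sqrt{2\beta}$ in norm, and makes the first test an exact projective measurement. If the outcome is then $z=0$, a later false alarm has probability at most $\beta$. Hence, as a map to the next pulse index and the state, a reading differs from the ideal one by at most $C\sqrt\beta$ in trace norm. Here a reading that never ends is treated as a terminal outcome. These errors add under composition.

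Let $M_0=\lceil16m^2/(R_0\varepsilon^2)\rceil$, and choose $C_r$ so that $C(M_0+1)\sqrt\beta\leq1/4$. By Lemma~\ref{Lemma:Ideal} and Markov's inequality, from the start of any reading the actual feedback applies at most $M_0$ further pulses with probability at least $1/4$. Therefore the total number of pulses exceeds $M$ with probability at most $Ce^{-cM/m^2}$.

Let $\ell_j$ be the number of windows in the $j$-th reading, set to zero if that reading does not occur or never ends. Conditionally on the past, $\mathbb P(\ell_j>l)\leq\beta^l$ for $l\geq1$. Indeed, this event requires an error at test $l$ if $z\neq0$, and an error at a later test if $z=0$. So the conditional mean of $2^{\ell_j}$ is at most $4$, and $\mathbb P(\ell_1+\dots+\ell_M>3M)\leq2^{-M}$. If $\tau_*$ denotes the end of the last pulse, with $\tau_*=0$ when there is none, it follows that
\[
\mathbb P(\tau_*>t)\leq C\exp\big(-ct/(m^2\log m)\big).
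\]

At any time $t$ during a reading, every component $z\neq0$ of the mixture triggers a further pulse almost surely. Thus $\E(1-\Tr(P\rho(t)))\leq\mathbb P(\tau_*>t)$, which is the first claim.

Finally, a reading that never ends corresponds almost surely to $z=0$, so $I_k(t)/t\to0$. By Bayes' formula, the ratio $\Tr(P_z\rho(t))/\Tr(P\rho(t))$ is then a constant multiple of $\exp\sum_kz_k(2\sqrt{\eta_k\gamma_k}I_k(t)-2\eta_k\gamma_kt)$. This gives the bound on the sample exponent.
\end{proof}

\section{Examples}\label{Sec:Examples}
Let $\sigma_i^x,\sigma_i^y,\sigma_i^z$ be the Pauli matrices on qubit $i$, and let $n$ be large. In each example, the algebra in \textbf{H2} lies in the span of Pauli operators that either anticommute with a nearby stabilizer or are multiples of products of nearby stabilizers. So \textbf{H2} holds. The parameters are assumed to satisfy \textbf{H0} or \textbf{H0'}, as appropriate.

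\smallskip
\textbf{GHZ states.} Take $\mathsf S_k=\sigma_k^z\sigma_{k+1}^z$ for $k<n$, start from $|+\rangle^{\otimes n}$, and compare
\[
H_1^{\rm slow}=\sum_{k=1}^n\sigma_k^x,\qquad H_1^{\rm fast}=\sigma_1^x+\frac12\sum_{k=2}^{n-1}\sigma_k^x\big(\I-\sigma_{k-1}^z\sigma_{k+1}^z\big).
\]
Both dynamics conserve $\prod_k\sigma_k^x$, so reaching the target means preparing the GHZ state. The first Hamiltonian has $\|(\I-P)H_1\Omega\|^2=n$, and the initial syndrome is uniformly distributed. By Corollary~\ref{Cor:Hitting}, every bounded feedback needs exponential time. The second is~\eqref{Eq:Ratchet} with $\mathsf T_k=\sigma_k^x$. It has $\|(\I-P)H_1\Omega\|^2=1$ and prepares the GHZ state in time $O(n^2\log n)$. The probes and the free Hamiltonian can be the same in both cases.

Thus \textbf{H3} cannot be removed from Theorem~\ref{Thm:Lower}. The comparison also shows a limit to model robustness. The fast feedback tolerates the parameter uncertainty in \textbf{H0'}. However, for any fixed $\beta\neq0$, the Hamiltonian $H_1^{\rm fast}+\beta H_1^{\rm slow}$ satisfies \textbf{H3} with $D$ depending on $\beta$. The time is then exponential again, even if the controller knows $\beta$.

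\smallskip
\textbf{Cluster and toric code states.} For the square-lattice cluster state and the toric code on a large torus, the $3n$ single-qubit Pauli operators produce distinct nonzero syndromes. The three uniform fields $\sum_i\sigma_i^x$, $\sum_i\sigma_i^y$, $\sum_i\sigma_i^z$ therefore satisfy $\|(\I-P)H(u)\Omega\|^2=n|u|^2$. Theorem~\ref{Thm:Lower} applies even when all three are controlled together. For the cluster state, number the qubits along a path that visits each vertex once, and take $\mathsf T_1=\sigma_1^z$ and $\mathsf T_k=\sigma_{k-1}^z\sigma_k^z$. Then~\eqref{Eq:Ratchet} is local, and one field stabilizes the state from any initial condition in time $O(n^2\log n)$.

\section{Conclusion}\label{Sec:Conclusion}
For local QND models satisfying \textbf{H0}--\textbf{H3}, no choice of filter or feedback law avoids a transient that is exponentially long in the number of subsystems. A size-independent sample Lyapunov exponent is therefore no evidence of scalability. For stabilizer subspaces, a field designed to transport violated checks gives a nearly quadratic time with one scalar control and a filter of linear size. The constants in both theorems are not optimized. The lower bound does not cover amplitudes or numbers of fields that grow with $n$, free Hamiltonians that are not linear in the checks, or couplings to the target that are sublinear in $n$. These cases remain open.

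\appendix
\section{Estimates on the auxiliary space}
\begin{proof}[Proof of Lemma~\ref{Lemma:Fock}]
By~\eqref{Eq:Sobolev}, the form $f\mapsto f_j$ has norm at most one. Symmetrization is a contraction, so $\zeta_j$ maps degree $p-1$ to degree $p$ with norm at most $\pi_p$. This gives the first three bounds. On degree $p$, the derivation $\partial_\lambda$ is a sum of $p$ copies of the transpose of multiplication by $\lambda$. Each copy has real part at least $c_0$, which gives the fourth bound.

On degree $p$, the derivative $\partial_g$ is $p$ times contraction with $g$. Its norm there is at most $p\|g\|/\pi_p$. Hence
\[
|\av{\partial_g}|\leq\|g\|\sum_{p\geq1}\max\big(\sqrt p/\sigma,\,p/\xi\big)\|\phi_{p-1}\|\|\phi_p\|.
\]
For $p=1$ the maximum is $1/\sigma$, since $\sigma\leq\xi$. For $p\geq2$ we have $p\leq2\sqrt{p(p-1)}$. The Cauchy--Schwarz inequality gives the last bound.
\end{proof}

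\begin{proof}[Proof of Lemma~\ref{Lemma:Local}]
(a) We have $\sum_\nu\|O_\nu\|\leq\Delta n$. If $p\geq1$, move one factor $\zeta_j$ to the left of the inner product and apply Lemma~\ref{Lemma:Fock}.

(b) Each $O_\nu$ equals $O_\nu N_k$ or $N_kO_\nu$ for some check $k$ inside its support. The norms of the terms assigned to a given $k$ add up to at most $\Delta$. Put $\phi'=(\sigma\p^{1/2})^p\phi$. Terms of the first kind contribute at most
\[
\Delta\|\phi'\|\sum_k\|N_k\phi\|\leq\Delta\|\phi'\|\sqrt{m\av\N}.
\]
For the second kind, let $\Lambda=(\N+1)^{1/2}$. Since $O_\nu$ shifts $\N$ by at most $C$, we have $\|\Lambda O_\nu\phi\|\leq C\|O_\nu\|\|\Lambda\phi\|$. These terms thus contribute at most
\[
C\Delta\|\Lambda\phi\|\sum_k\|\Lambda^{-1}N_k\phi'\|\leq C\Delta\sqrt m\,\|\Lambda\phi\|\|\phi'\|.
\]
It remains to use $m\leq Dn$.

(c) For $p=1$, the sum is at most
\[
\Delta\sigma\av\p^{1/2}\sum_k\|V_k\phi\|\leq\Delta\sigma\sqrt{m\av\p\av{\mathcal V}}\leq C\Delta R/\sigma.
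\]
For $p\geq2$, move one factor $\zeta_j$ to the left and let another act on $V_k\phi$. The sum is then at most
\[
\Delta\xi^{p-2}\sigma^2\av\p^{1/2}\sum_k\av{(\p+1)V_k}^{1/2}\leq\Delta\xi^{p-2}\sigma^2\sqrt{m\av\p}\sqrt{m\av\p+\av{\mathcal V}}\leq C\Delta\xi^{p-2}R.\qedhere
\]
\end{proof}

\end{document}
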